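# On Analytic Centers of a von Neumann Economy with Unequal Growth and Interest Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the system

$$s=(B-\gamma A)y-b,\qquad z=c-(B-\eta A)^Tx,\qquad x_is_i=y_jz_j=1,\qquad (x,y)>0,$$

where $A,B,b\ge0$, $c>0$, $0<\gamma<\eta$, and $(B-\eta A)\bar y>0$ for some $\bar y>0$. Its solutions are the steady states of a discounted von Neumann economy with linear costs and logarithmic utility of surpluses and intensities. We show that the system is governed by one number, the drop $D=P(\gamma)-P(\eta)$ of Ye's max-potential between the two factors. If $D<4$, the solution is unique. If $D<2$, every optimal program of finite value converges to it geometrically. In this class of economies neither constant can be increased. For rational data of length $L$, we compute a point with residual at most $2^{-t}$ in $(t+D+2)^{O(D+1)}L^{O(1)}$ bit operations. A bound $2^{o(D)}L^{O(1)}$, even for $t=1$, would solve the PPAD-complete Pure-Circuit problem with $k$ gates in time $2^{o(k)}$.

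**Key words:** von Neumann model, analytic center, max-potential, turnpike theorem, nonmonotone complementarity

**AMS(MOS):** 68Q25, 90C33, 90C51, 91B62

## 1 Introduction

Let $A$ and $B$ be the nonnegative $m\times n$ input and output matrices of a von Neumann economy, and write $M_\theta=B-\theta A$. Given vectors $b\ge0$ and $c>0$ and factors $0<\gamma<\eta$, consider the system

$$s=M_\gamma y-b,\qquad z=c-M_\eta^Tx, \tag{1}$$

$$Xs=e,\qquad Yz=e,\qquad (x,y)>0. \tag{2}$$

Here $e$ is the vector of ones, $X=\mathrm{Diag}(x)$ and $Y=\mathrm{Diag}(y)$. We assume throughout that

(A) there is a $\bar y>0$ with $M_\eta\bar y>0$.

We call a solution a *$(\gamma,\eta)$-center*. A positive point that satisfies (1) and $\|(Xs,Yz)-e\|\le\epsilon$, in the Euclidean norm, is an *$\epsilon$-approximate* one.

When both factors equal some $\theta\in[0,\eta]$, the system has exactly one solution, the *$\theta$-center*. It attains the maximum in

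$$P(\theta):=\max\{\phi(s,y):\ s=M_\theta y-b\},\qquad \phi(s,y):=\sum_i\log s_i+\sum_j\log y_j-c^Ty+m+n.$$

For $b=0$ and $c=(m+n)e$ the maximizer satisfies $e^Ty=1$. It is then the analytic center of $\{y\ge0: e^Ty=1,\ M_\theta y\ge0\}$, and $P$ is the *max-potential* that Ye [17] used to measure progress toward the largest growth factor. Ye's center equations have the same factor on the quantity side and on the price side. We ask what remains of the center when the two factors are separated.

The separation has an economic meaning. The vector $y$ lists the intensities of the processes, $c$ their labor costs, $b$ a fixed demand, and $s$ the surplus left when the economy grows by the factor $\gamma$. The vector $x$ lists prices, and $z$ the losses of the processes when inputs bear the interest factor $\eta$. A planner who discounts the utility $\phi$ by the factor $\gamma/\eta$ has the $(\gamma,\eta)$-centers as stationary optimal programs (Section 3). Thus equal factors correspond to no discounting.

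With discounting, finding a steady state is a fixed-point problem. Hansen and Koopmans [6] applied Scarf's algorithm to such problems, and Dantzig and Manne [4] applied Lemke's algorithm to a linear version. Neither method comes with a polynomial bound. Interior-point methods extend to complementarity problems with sufficient matrices (Kojima et al. [8]; see Ma, Végh and Vladu [9] for recent bounds). But the matrix of (1) has a negative principal minor as soon as $\gamma A_{ij}<B_{ij}<\eta A_{ij}$ for one pair $(i,j)$, and then it is not sufficient. Bimatrix games that differ from zero-sum games by a matrix of low rank, or by a sparse matrix, have approximation schemes (Kannan and Theobald [7], Barman [1]). Their cost is at least exponential in the number of bits of accuracy.

Steady states can also be multiple or unstable; see Mitra and Nishimura [10] for a survey of existence and uniqueness. The classical turnpike theorems assume that the discount factor is sufficiently close to one (Scheinkman [16]), or compare the discount rate with the curvature of the model throughout a region (Cass and Shell [3], Rockafellar [15], Montrucchio [11]).

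In this paper we show that uniqueness, stability and computational cost are all controlled by the *max-potential gap*

$$D:=P(\gamma)-P(\eta),$$

which is obtained by solving two concave programs. The center is unique if $D<4$, and it attracts every optimal program of finite value if $D<2$. Both constants are best possible for the class (1)–(2). They do not depend on the dimensions, the data or the discount factor. For rational data of binary length $L$ and an integer $t\ge1$, we find a $2^{-t}$-approximate center in

$$(t+D+2)^{O(D+1)}L^{O(1)}$$

bit operations. This is polynomial in $L$ and $t$ for every fixed $D$, including values at which there are several centers. We are not aware of an earlier result of any of these kinds in terms of a difference of two optimal values.

## 2 Max-Potential Gap

Let $\Delta=\eta-\gamma$, and denote the $\theta$-center by $(x^\theta,y^\theta,s^\theta,z^\theta)$. It exists by (A), because $\phi$ is strictly concave and has compact upper level sets on the feasible region. It depends continuously on $c$. Since $A\ge0$, the function $P$ is nonincreasing, so $D\ge0$.

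Quotients of vectors, and the product $\circ$, are taken componentwise. For positive vectors, define

$$\omega(\rho)=\sum_l(\rho_l-1-\log\rho_l),\qquad \psi(\rho)=\sum_l\frac{(\rho_l-1)^2}{\rho_l},$$

$$\chi(x,z)=\sum_i\log x_i+\sum_j\log z_j+b^Tx.$$

Both $\omega$ and $\psi$ are nonnegative. We often use the fact that

$$(x'-x)^T(s'-s)=-\psi(x'/x)\quad\text{whenever}\quad x\circ s=x'\circ s'=e. \tag{3}$$

The first lemma is the usual duality for logarithmic barriers, with the error terms retained.

**Lemma 1.** *For $0\le\theta\le\eta$ and all positive $x,y,s,z$,*

$$\omega(s/s^\theta)+\omega(y/y^\theta)=P(\theta)-\phi(s,y)+(x^\theta)^T(s-M_\theta y+b),$$

$$\omega(x/x^\theta)+\omega(z/z^\theta)=-P(\theta)-\chi(x,z)+(y^\theta)^T(z-c+M_\theta^Tx).$$

**Proof.** We have $x/x^\theta=x\circ s^\theta$ and $z/z^\theta=z\circ y^\theta$. Also,

$$x^Ts^\theta+z^Ty^\theta=c^Ty^\theta-b^Tx+(y^\theta)^T(z-c+M_\theta^Tx).$$

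Substitution in the definition of $\omega$ gives the second identity. In particular, $\chi(x^\theta,z^\theta)=-P(\theta)$. The first identity follows in the same way from

$$s^Tx^\theta+y^Tz^\theta=c^Ty-b^Tx^\theta+(x^\theta)^T(s-M_\theta y+b).\qquad\square$$

To a $(\gamma,\eta)$-center we attach the nonnegative matrix and the number

$$W=\Delta XAY,\qquad w=e^TWe.$$

The entry $W_{ij}$ is the interest, in excess of growth, that process $j$ pays on its input of good $i$.

**Lemma 2.** *Every $(\gamma,\eta)$-center satisfies*

$$D=w+\omega(s/s^\gamma)+\omega(y/y^\gamma)+\omega(x/x^\eta)+\omega(z/z^\eta).$$

**Proof.** Any positive point satisfying (1) has $x^Ts+y^Tz=c^Ty-b^Tx+\Delta x^TAy$. Hence

$$\phi(s,y)+\chi(x,z)=\Delta x^TAy-\omega(Xs)-\omega(Yz). \tag{4}$$

At a center the right side is $w$. Now add the first identity of Lemma 1 at $\theta=\gamma$ to the second at $\theta=\eta$. $\square$

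Thus $D$ bounds both the nonmonotone part $W$ of the system and the distance of any solution from two computable points. Existence follows from a standard fixed-point argument.

**Proposition 3.** *A $(\gamma,\eta)$-center exists.*

**Proof.** For $\xi\ge0$, let $T(\xi)$ be the $x$-part of the $\gamma$-center for the cost vector $c+\Delta A^T\xi$. The map $T$ is continuous, and its fixed points give $(\gamma,\eta)$-centers. Put $p=M_\gamma\bar y>0$. By (A), $\Delta A\bar y\le\lambda p$ for some $0<\lambda<1$. Multiplying $c+\Delta A^T\xi-M_\gamma^TT(\xi)>0$ by $\bar y$ gives

$$p^TT(\xi)\le c^T\bar y+\lambda p^T\xi. \tag{5}$$

So $T$ maps the simplex $\{\xi\ge0:\ p^T\xi\le c^T\bar y/(1-\lambda)\}$ into itself, and Brouwer's theorem applies. $\square$

## 3 Thresholds for Uniqueness and Stability

We begin with uniqueness. Continuation in the discount rate under a nonsingularity hypothesis goes back to Brock [2]. The point here is that a singularity forces $D\ge4$.

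**Theorem 4.** *If $D<4$, the $(\gamma,\eta)$-center is unique.*

**Proof.** Suppose that the linearization of (1) and (2) at a center has a nonzero solution $(\dot x,\dot y,\dot s,\dot z)$. Put

$$u=\dot s/s=-\dot x/x,\qquad v=\dot y/y=-\dot z/z,\qquad h=(u,v)\ne0.$$

From $\dot s=M_\gamma\dot y$ and $\dot z=-M_\eta^T\dot x$ we get $\dot x^T\dot s+\dot y^T\dot z=\Delta\dot x^TA\dot y$, that is,

$$\|h\|^2=u^TWv. \tag{6}$$

If $e+\tau h>0$, the pairs $(s,y)+\tau(\dot s,\dot y)$ and $(x,z)-\tau(\dot x,\dot z)$ are positive and satisfy (1). Their complementary products are $(1+\tau h_l)^2$. By Lemma 1, the left side of (4) is at most $D$ at this point. The terms in $\tau^2$ on the right side cancel by (6), leaving

$$D\ge\sum_{i,j}W_{ij}(1+\tau u_i+\tau v_j)-2\omega(e+\tau h). \tag{7}$$

Let $2\alpha^2$ and $2\beta^2$ be the sums of squares of the positive and of the negative entries of $h$, with $\alpha,\beta\ge0$. Changing the sign of $h$, assume $\alpha\ge\beta$. Take

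$$\tau=\min\Big\{\frac12,\ \frac{\alpha-\beta}{\alpha+\beta}\Big\},$$

and scale $h$ so that $\alpha=1/(1-\tau)$. Then $\beta\le1/(1+\tau)$, with equality if $\tau<1/2$. We claim that

$$(1-\tau^2)u_iv_j-\tau(u_i+v_j)\le1\quad\text{for all }i,j. \tag{8}$$

If $u_i,v_j\ge0$, the left side is at most $(1-\tau^2)g^2-2\tau g$, where $g=\sqrt{u_iv_j}\le\alpha$. This convex function of $g$ equals $0$ at $0$ and $1$ at $\alpha$. If one of the two entries is negative, replacing a positive partner by zero only increases the left side. It is then at most $(1-\tau^2)\beta^2+2\tau\beta\le1$. This proves (8).

By (6) and (8), the sum in (7) is at least $(1-\tau^2)\|h\|^2$. Every entry of $\tau h$ is at least $-\sqrt2\,\tau\beta>-1/2$. Moreover, $2(a-\log(1+a))$ is at most $a^2$ for $a\ge0$, and at most $2a^2$ for $a\ge-1/2$. Therefore

$$D\ge2(1-2\tau^2)\alpha^2+2(1-3\tau^2)\beta^2\ge(2+4\tau)+(2-4\tau)=4.$$

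For the first term we used $(1+2\tau)(1-\tau)^2\le1-2\tau^2$. For the second we used $(1-2\tau)(1+\tau)^2\le1-3\tau^2$ when $\tau<1/2$, and nonnegativity when $\tau=1/2$.

Now let $D<4$, and let $\eta'$ range over $[\gamma,\eta]$. Each gap $P(\gamma)-P(\eta')$ is at most $D$, so every $(\gamma,\eta')$-center is nonsingular. By Lemma 2 and (2), all these centers lie in one compact subset of the positive orthant. The implicit function theorem shows that their number is finite and locally constant in $\eta'$. It is one at $\eta'=\gamma$. $\square$

We turn to dynamics. Given $y(0)>0$, a *program* is a sequence $y(k)>0$ with

$$s(k):=By(k-1)-\gamma Ay(k)-b>0,\qquad k\ge1.$$

Its value is $\sum_{k\ge1}\delta^k\phi(s(k),y(k-1))$, where $\delta=\gamma/\eta$. Below, $C$ denotes constants independent of $k$. Since $s(k)\le By(k-1)$,

$$\phi(s(k),y(k-1))\le C-c^Ty(k-1)/2, \tag{9}$$

so the value is defined in $[-\infty,\infty)$.

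Put $x(k)=e/s(k)$ and $z(k)=e/y(k)$. Varying one $y(k)$ shows that an optimal program of finite value satisfies

$$z(k)=c-B^Tx(k+1)+\eta A^Tx(k),\qquad k\ge1. \tag{10}$$

Conversely, a program that satisfies (10), with $x(k)$ and $y(k)$ bounded, is optimal. Indeed, by concavity no other program from $y(0)$ gains more than $\delta^k\gamma x(k)^TAy(k)$ over the first $k$ periods. In particular, the stationary optimal programs are exactly the $(\gamma,\eta)$-centers.

The next proof uses the Lyapunov function of Cass and Shell [3]. It need not decrease in every period. The max-potential shows that it decreases on average.

**Theorem 5.** *Let $D<2$, and let $(x,y)$ be the $(\gamma,\eta)$-center. Every optimal program of finite value satisfies*

$$\limsup_{k\to\infty}\|y(k)-y\|^{1/k}\le(D/2)^\nu,\qquad \nu=\frac{\eta-\gamma}{\eta+\gamma}.$$

**Proof.** We first show that the program is bounded. By (A), $B\bar y>0$ and $\eta A\bar y\le\lambda B\bar y$ for some $0<\lambda<1$. Multiplying (10) by $\bar y$ gives

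$$(B\bar y)^Tx(k+1)\le c^T\bar y+\lambda(B\bar y)^Tx(k),$$

so $x(k)$ is bounded. Let $\kappa_k=x(k)^TBy(k-1)$. The equations $x(k)^Ts(k)=m$ and $y(k)^Tz(k)=n$ read

$$\begin{aligned}\kappa_k&=m+b^Tx(k)+\gamma x(k)^TAy(k),\\ \kappa_{k+1}&=c^Ty(k)-n+\eta x(k)^TAy(k).\end{aligned} \tag{11}$$

Hence $\kappa_k\le C+\delta\kappa_{k+1}$. The value is finite, so (9) gives $\delta^ky(k)\to0$ and thus $\delta^k\kappa_k\to0$. Iteration shows that $\kappa_k$ is bounded. By (11), so is $y(k)$.

Next, put $w_k=\Delta x(k)^TAy(k)$. By (11) and Lemma 1,

$$\begin{aligned}w_k&=\phi(s(k),y(k))+\chi(x(k),z(k))+\kappa_{k+1}-\kappa_k\\ &\le D+(x^\gamma)^TB\big(y(k-1)-y(k)\big)+\big(x(k)-x(k+1)\big)^TBy^\eta+\kappa_{k+1}-\kappa_k.\end{aligned}$$

The last terms telescope, so

$$w_1+\dots+w_k\le kD+C. \tag{12}$$

Now define $p_k=\psi(x(k)/x)$, $q_k=\psi(y(k)/y)$, and

$$U_k=-(x(k)-x)^TB(y(k-1)-y),\qquad V_k=-(x(k)-x)^TA(y(k)-y).$$

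Applying (3) to the goods and to the processes gives

$$U_k=\gamma V_k+p_k,\qquad U_{k+1}=\eta V_k-q_k. \tag{13}$$

Thus $U_k\ge\gamma V_k\ge\delta U_{k+1}$. Since $U_k$ is bounded, all $U_k$ and $V_k$ are nonnegative. With $\rho=x(k)/x$ and $\rho'=y(k)/y$, the Cauchy–Schwarz inequality yields

$$\Delta V_k\le\sum_{i,j}W_{ij}|\rho_i-1||\rho'_j-1|\le\sqrt{p_kq_k}\sum_{i,j}W_{ij}\sqrt{\rho_i\rho'_j}\le\sqrt{p_kq_k\,w\,w_k}.$$

Suppose $U_{k+1}>0$. Then $U_k$ and $V_k$ are positive, and by (13) the ratio $\mu=U_{k+1}/U_k$ satisfies

$$(\eta-\gamma\mu)V_k=q_k+\mu p_k\ge2\sqrt{\mu p_kq_k}\ge\frac{2\sqrt\mu\,\Delta V_k}{\sqrt{w\,w_k}}.$$

Bernoulli's inequality gives $\eta-\gamma\mu\le\Delta\mu^{-\gamma/\Delta}$. Hence

$$U_{k+1}\le(w\,w_k/4)^\nu\,U_k,$$

and this is trivially true if $U_{k+1}=0$. By Lemma 2, $w\le D$. Using (12) and the inequality between the arithmetic and geometric means, we obtain

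$$U_{k+1}\le U_1\Big(\frac{D(D+C/k)}4\Big)^{\nu k}.$$

Finally, boundedness gives $\|y(k)-y\|^2\le Cq_k$, and (13) gives $q_k\le\eta V_k\le U_k/\delta$. $\square$

One example shows that both constants are exact.

**Proposition 6.** *There are economies satisfying (A) that have an optimal program of least period two, with $D$ arbitrarily close to $2$. There are economies satisfying (A) that have more than one $(\gamma,\eta)$-center, with $D$ arbitrarily close to $4$.*

**Proof.** For small $\epsilon>0$, let

$$h=(\epsilon,-\epsilon^2),\qquad \lambda_i=\frac1{1-h_i^2},\qquad \gamma=1,\qquad \Delta=2\epsilon(\lambda_1+\epsilon^2\lambda_2).$$

Let $A$ be the $2\times2$ matrix whose only nonzero entry is $A_{11}=1/\epsilon$, and let

$$B_{11}=0,\quad B_{12}=\frac{1/\epsilon+\lambda_1}{\epsilon},\quad B_{21}=\frac{\eta/\epsilon-\lambda_1}{\epsilon},\quad B_{22}=\frac{B_{21}}\epsilon-\lambda_2.$$

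Put $b=M_\gamma e-\lambda$ and $c=M_\eta^Te+\lambda$. For small $\epsilon$ we have $B\ge0$, $b>0$, $c>0$ and $M_\eta e>0$. Direct multiplication gives

$$(B+\gamma A)h=-\lambda\circ h,\qquad (B+\eta A)^Th=\lambda\circ h.$$

Take $y(k)=e+(-1)^kh$ and $x(k)=e-(-1)^kh$. Then $s(k)=\lambda\circ y(k)=e/x(k)$, and the right side of (10) is $\lambda\circ x(k)=e/y(k)$. So this cycle is optimal.

To evaluate $D$, let $\theta\in\{\gamma,\eta\}$. The vectors $\bar s_\theta=M_\theta e-b$ and $\bar z_\theta=c-M_\theta^Te$ stay bounded as $\epsilon\to0$. All four entries of $M_\theta$ tend to infinity in absolute value, and exactly one is negative, so $M_\theta^{-1}\to0$. Using $s$ as the variable, we have $y=e+M_\theta^{-1}(s-\bar s_\theta)$ and

$$\phi(s,y)=4-c^Te+e^T\bar s_\theta+\sum_i(\log s_i-s_i)+\Big[\sum_j\log y_j-\bar z_\theta^T(y-e)\Big].$$

The bracket is at most $o(1)(1+\|s\|)$, and it is $o(1)$ at $s=e$. Hence $P(\theta)=2-c^Te+e^T\bar s_\theta+o(1)$, and $D=\Delta A_{11}+o(1)\to2$.

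For the second statement, take the economy with data

$$\begin{pmatrix}A&0\\0&A\end{pmatrix},\qquad\begin{pmatrix}0&B\\B&0\end{pmatrix},\qquad\begin{pmatrix}b\\b\end{pmatrix},\qquad\begin{pmatrix}c\\c\end{pmatrix}.$$

Its $\theta$-center consists of two copies of the original one, so its gap is $2D$. Both $(y(1),y(2))$ and $(y(2),y(1))$ give $(\gamma,\eta)$-centers. $\square$

## 4 Technical Results

From now on $A,B,b,c,\gamma,\eta$ are rational, of total binary length $L$. We use two known facts.

(F1) The components of a $\theta$-center with rational data lie between $2^{-L'}$ and $2^{L'}$, where $L'$ is polynomial in the data length. They can be computed to $t$ binary places in time polynomial in $t$ and the data length. This is the computation of one point on the central path of a linear program; see [12, 13].

(F2) Consider two polynomial inequalities of degree at most $\ell\ge2$ in $k$ real variables, with rational coefficients of length at most $L'$ and all solutions of norm at most $2^{L'}$. In $\ell^{O(k)}(L')^{O(1)}$ bit operations one can decide whether a solution exists and, if so, find a rational point within $2^{-L'}$ of one (Renegar [14]).

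By (F1) we can compute an integer $d$ with $D+2\le d\le D+4$.

We first estimate how an ordinary center reacts to a change of cost, which may be large. For $a\ge-e$, let

$$F(a)=\sum_j\big(\sqrt{1+a_j}-1\big)^2.$$

**Lemma 7.** *Let $(x,y)$ and $(x',y')$ be the $\gamma$-centers for positive cost vectors $c^1$ and $c^2$. Suppose that $a:=Y(c^2-c^1)\ge-e$. Then $\psi(x'/x)\le F(a)$. If $F(a)\le1/100$, then also*

$$\|(x'/x,\ y'/y)-e\|\le3\sqrt{F(a)}.$$

**Proof.** Let $\rho=y'/y$. The linear equations give

$$(x'-x)^T(s'-s)+(y'-y)^T(z'-z)=(y'-y)^T(c^2-c^1).$$

By (3), this says

$$\psi(x'/x)+\psi(\rho)+a^T(\rho-e)=0. \tag{14}$$

The first assertion follows from the identity

$$\frac{(\rho_j-1)^2}{\rho_j}+a_j(\rho_j-1)=\Big(\sqrt{(1+a_j)\rho_j}-\frac1{\sqrt{\rho_j}}\Big)^2-\big(\sqrt{1+a_j}-1\big)^2.$$

For the second, let $h=(x'/x,y'/y)-e$. Relation (14) gives $\|h\|^2/(1+\|h\|)\le\|a\|\,\|h\|$. Since $\|a\|\le2.1\sqrt{F(a)}\le0.21$, we get $\|h\|\le\|a\|/(1-\|a\|)\le3\sqrt{F(a)}$. $\square$

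At a $(\gamma,\eta)$-center, call a row or column of $W$ *heavy* if its sum exceeds $1/2$. By Lemma 2 there are fewer than $2d$ heavy rows and fewer than $2d$ heavy columns.

A *guess* consists of a set $\mathcal I$ of rows and a set $\mathcal J$ of columns, each of size less than $2d$, together with positive rationals $\hat x_i$ $(i\in\mathcal I)$ and $\hat g_j$ $(j\in\mathcal J)$. Put $\epsilon=10^{-4}/d$. The guess is *accurate* for a center if $\mathcal I$ and $\mathcal J$ are its heavy rows and columns and, with $g=\Delta A^Tx$,

$$|\hat x_i/x_i-1|\le\epsilon\quad(i\in\mathcal I),\qquad|\hat g_j/g_j-1|\le\epsilon\quad(j\in\mathcal J).$$

Trying all index sets would cost $(m+n)^{O(d)}$. The next lemma removes the dimensions from this count.

**Lemma 8.** *In $d^{O(d)}L^{O(1)}$ bit operations one can construct a list of $d^{O(d)}$ guesses that contains an accurate guess for every $(\gamma,\eta)$-center.*

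**Proof.** If $\omega(\rho)\le D$, then all entries of $\rho$ lie in $[\exp(-d),2d]$, and fewer than $6d$ of them are below $1/2$. By Lemma 2, this applies to $x/x^\eta$ and $y/y^\gamma$ for every center.

Let $r=\Delta X^\eta Ay^\eta$. Lemma 1, applied at $\theta=\gamma$ to the pair $(s^\eta+\Delta Ay^\eta,\,y^\eta)$, gives

$$\sum_i\log(1+r_i)+\omega(y^\eta/y^\gamma)\le D. \tag{15}$$

So the set $\mathcal J_0=\{j:\ y_j^\eta<y_j^\gamma/2\}$ has fewer than $6d$ elements.

Enumerate the vectors $\hat y$ that equal $y^\gamma$ outside $\mathcal J_0$, and for which each $\hat y_j/y_j^\gamma$ with $j\in\mathcal J_0$ is a power of two in $[\exp(-d),4d]$. There are $d^{O(d)}$ of them. Given a center, one of them has $y_j\le\hat y_j\le2y_j$ on $\mathcal J_0$, and hence

$$y\le2d\,\hat y,\qquad\hat y\le2y+2y^\eta.$$

For this $\hat y$, the computable vector $\hat r=\Delta X^\eta A\hat y$ satisfies

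$$\frac{(We)_i}{4d^2}\le\hat r_i\le2\,\frac{x_i^\eta}{x_i}\,(We)_i+2r_i.$$

The left inequality shows that every heavy row has $\hat r_i>1/(8d^2)$. By the right one, a row with this property has $x_i<x_i^\eta/2$ or $\max\{(We)_i,r_i\}>1/(48d^2)$. By Lemma 2 and (15), there are $O(d^3)$ such rows. So the heavy rows are among the $O(d^3)$ rows with the largest $\hat r_i$, which leaves $d^{O(d)}$ choices for $\mathcal I$.

For the columns, apply the second identity of Lemma 1 at $\theta=\eta$ to $(x^\gamma,\,z^\gamma+\Delta A^Tx^\gamma)$. This gives (15) with $\Delta Y^\gamma A^Tx^\gamma$ in place of $r$ and $x^\gamma/x^\eta$ in place of $y^\eta/y^\gamma$. The same argument, with $x,y$ exchanged and $\gamma,\eta$ exchanged, leaves $d^{O(d)}$ choices for $\mathcal J$.

Finally, $x_i/x_i^\eta\in[\exp(-d),2d]$. A heavy column has $1/2<g_jy_j\le d$, so $g_jy_j^\gamma\in[1/(4d),\,d\exp(d)]$. Each of these ranges is covered by $O(d^2)$ points of a geometric grid with ratio $1+\epsilon$.

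In the actual construction, the two ordinary centers are replaced by rational approximations within one percent, obtained from (F1). This changes only the absolute constants in the ranges and counts. $\square$

## 5 Algorithm Using Ordinary Centers

Once the heavy part is frozen, the rest of a center can be recovered from ordinary centers. No good starting point is needed.

**Centering Procedure.**

*Step 0.* Given a guess, set $\xi_i=\hat x_i$ for $i\in\mathcal I$ and $\xi_i=0$ otherwise.

*Step 1.* Compute the $\gamma$-center $(x',y')$ for the cost vector with entries $c_j+\hat g_j$ for $j\in\mathcal J$, and $c_j+\Delta(A^T\xi)_j$ for $j\notin\mathcal J$. Set $\xi_i:=x'_i$ for all $i\notin\mathcal I$.

*Step 2.* If Step 1 has been executed $\lceil\log_2m\rceil+24$ times, output $(x',y')$. Otherwise repeat it.

**Lemma 9.** *If the guess is accurate for the center $(x,y)$, then the output satisfies*

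$$\|(x'/x,\ y'/y)-e\|\le10^{-3}. \tag{16}$$

**Proof.** The pair $(x,y)$ is the $\gamma$-center for the cost $c+g$. We compare it with the center in Step 1 by Lemma 7. Let

$$H=\sum_{i\notin\mathcal I}\big(\sqrt{\xi_i/x_i}-1\big)^2.$$

Initially $H\le m$. For $j\notin\mathcal J$,

$$a_j=\sum_iW_{ij}(\xi_i/x_i-1),\qquad\sum_iW_{ij}\le1/2.$$

The function $(\sqrt{1+a}-1)^2$ is convex on $a\ge-1$, vanishes at zero, and is at most $a^2$. By Jensen's inequality,

$$\big(\sqrt{1+a_j}-1\big)^2\le\sum_iW_{ij}\big(\sqrt{\xi_i/x_i}-1\big)^2.$$

Sum over $j\notin\mathcal J$. The rows outside $\mathcal I$ contribute at most $H/2$, and the rows in $\mathcal I$ contribute at most $d\epsilon^2$. For $j\in\mathcal J$ we have $|a_j|\le\epsilon(W^Te)_j<1$, so these columns contribute at most $d^2\epsilon^2$. Thus

$$F(a)\le H/2+1.5\cdot10^{-8}.$$

Since $(\sqrt\rho-1)^2\le(\rho-1)^2/\rho$, the next value of $H$ is at most $\psi(x'/x)\le F(a)$. In the last execution of Step 1 we therefore have $F(a)\le2^{-24}+3\cdot10^{-8}<10^{-7}$. Lemma 7 now gives (16). $\square$

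These estimates have a fixed amount of slack, and $(x,y)\ge\exp(-d)(x^\eta,y^\gamma)$. So (16) still holds if every computed center is rounded to a suitable number of places, polynomial in $L$ and $d$. For any guess on the list, estimate (5), with $\hat g$ added to $c$, keeps the iterates of polynomial length. By (F1), the procedure takes time polynomial in $L$ and $d$.

Newton's method need not finish the job, because the center may be singular when $D\ge4$. We instead eliminate all but $O(d)$ directions, by a Lyapunov–Schmidt reduction with explicit constants.

**Lemma 10.** *Suppose we are given the heavy rows and columns of a center, and a rational point $(x',y')$ of length polynomial in $L$ and $d$ that satisfies (16) for it. Then a $2^{-t}$-approximate center can be computed in $(t+d)^{O(d)}L^{O(1)}$ bit operations.*

**Proof.** Write a candidate as $\zeta=(x',y')\circ(e+h)$, and let $\sigma$ be the pair $(s,z)$ that (1) assigns to it. Then

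$$\zeta\circ\sigma-e=(e+h)\circ\Phi(h),\qquad\Phi(h)=(I+G+E)h-f-R(h). \tag{17}$$

Here $f$ is a rational vector, $R(h)_l=h_l^2/(1+h_l)$, and

$$G=\begin{pmatrix}0&X'M_\gamma Y'\\-Y'M_\gamma^TX'&0\end{pmatrix},\qquad E=\begin{pmatrix}0&0\\\Delta Y'A^TX'&0\end{pmatrix}.$$

Split $E=E_1+E_2$, where $E_2$ holds the entries that come from a heavy row or a heavy column. By (16) and Lemma 2,

$$\|E_1\|\le1,\qquad\|E_2\|\le2d,\qquad\operatorname{rank}E_2\le4d.$$

The first bound holds because all row and column sums of $E_1$ are below one. The matrix $G$ is skew-symmetric, and the block form of $E_1$ gives $|h^TE_1h|\le\|h\|^2/2$. Hence $Q=(I+G+E_1)^{-1}$ exists and $\|Q\|\le2$.

On the complex ball $\|h\|\le1/10$, the map $R$ has Lipschitz constant at most $1/4$, and $R(0)=0$. So for complex $u$ with $\|u\|\le1/20$, the map $h\mapsto u+QR(h)$ contracts this ball into itself with ratio $1/2$. Its fixed point $h(u)$ satisfies $\|h(u)\|\le2\|u\|$. It is holomorphic in $u$, being a uniform limit of holomorphic iterates. Let $h_\ell$ be its Taylor polynomial at zero, of degree $\ell=t+\lceil\log_2(10d)\rceil$. Cauchy's estimate on complex lines through zero gives

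$$\|h(u)-h_\ell(u)\|\le2^{-\ell}\quad\text{for}\quad\|u\|\le1/40. \tag{18}$$

For $v$ in the range of $E_2$, put $u=Q(f-v)$, and consider the conditions

$$\|u\|\le1/50,\qquad\|E_2h_\ell(u)-v\|\le2d\,2^{-\ell}. \tag{19}$$

They have a solution. The center corresponds to an $h^*$ with $\Phi(h^*)=0$ and $\|h^*\|\le1/500$. For $v=E_2h^*$ we get $u=h^*-QR(h^*)$. Thus $\|u\|\le1/50$ and $h(u)=h^*$, and (18) gives the second condition.

In a rational basis of the range of $E_2$, conditions (19) are two polynomial inequalities of degree at most $2\ell$ in at most $4d$ variables. To write them down, let $h^{(l)}$ and $R^{(l)}$ be the parts of $h(u)$ and $R(h(u))$ that are homogeneous of degree $l$ in $u$. Since $R(h)=h\circ(h-R(h))$, we have $h^{(1)}=u$, $R^{(1)}=0$, and

$$R^{(l)}=\sum_{i=1}^{l-1}h^{(i)}\circ\big(h^{(l-i)}-R^{(l-i)}\big),\qquad h^{(l)}=QR^{(l)}\qquad(l\ge2).$$

We run this recursion directly on polynomials in the coordinates of $v$. There are $(t+d)^{O(d)}$ monomials. Each term of $h^{(l)}$ contains $l$ entries of $u$ and fewer than $l$ entries of $Q$, so the coefficients have length polynomial in $L$, $d$ and $\ell$.

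The solutions of (19) have norm at most exponential in a polynomial of $L$ and $d$, since $v=f-Q^{-1}u$. By (F2), applied with polynomially many bits, we obtain within the stated time a rational $v$ with

$$\|u\|\le1/40,\qquad\|E_2h_\ell(u)-v\|\le4d\,2^{-\ell}.$$

Put $\tilde h=u+QR(h_\ell(u))$. By (18) and the contraction property, both $h_\ell(u)$ and $\tilde h$ are within $2^{-\ell}$ of $h(u)$. Thus they lie in the ball of radius $1/10$. Moreover,

$$\Phi(\tilde h)=(E_2\tilde h-v)+R(h_\ell(u))-R(\tilde h).$$

The possibly very large matrix $G$ has canceled, and $\|\Phi(\tilde h)\|\le9d\,2^{-\ell}$. By (17), the residual of $(x',y')\circ(e+\tilde h)$ is at most $10d\,2^{-\ell}\le2^{-t}$. This point is positive, and so are its $s$ and $z$, because the residual is below one. $\square$

We can now assemble the algorithm.

**Algorithm 1.**

*Step 0.* Compute the $\gamma$-center, the $\eta$-center, the integer $d$, and the list of Lemma 8.

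*Step 1.* Take the next guess on the list. Run the Centering Procedure and then the construction of Lemma 10.

*Step 2.* If the construction returns a point, test by substitution whether it is a $2^{-t}$-approximate center, and output it if so. In every other case go back to Step 1.

For an inaccurate guess the construction may fail, but it obeys the same time bound. By Proposition 3 and Lemma 8, some guess is accurate. By Lemmas 9 and 10, that guess succeeds. This proves our complexity result.

**Theorem 11.** *For rational data satisfying (A) and an integer $t\ge1$, Algorithm 1 finds a $2^{-t}$-approximate $(\gamma,\eta)$-center in $(t+D+2)^{O(D+1)}L^{O(1)}$ bit operations.*

## 6 Further Remarks

We first ask whether the exponential dependence on $D$ can be avoided. The Pure-Circuit problem, shown to be PPAD-complete by Deligkas et al. [5], asks for values in $\{0,1,\bot\}$ on the nodes of a circuit that may have cycles. Each node is the output of exactly one gate, and there are two types of gates.

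- A NOR gate has two inputs. It outputs $1$ if both are $0$, and it outputs $0$ if either is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both copy the input if it lies in $\{0,1\}$.

**Proposition 12.** *Fix rationals $0<\gamma<\eta$. A Pure-Circuit instance with $k$ gates can be transformed in polynomial time into an economy that satisfies (A) and has $D=O(k)$, such that every $1/2$-approximate center yields a solution. Hence an algorithm that finds such centers in time $2^{o(D)}L^{O(1)}$ would solve Pure-Circuit in time $2^{o(k)}$.*

**Proof.** Say that a process *rents* $\lambda$ units of a good if it takes in $\lambda/\Delta$ units and returns $\gamma\lambda/\Delta$ units. The corresponding entry is $0$ in $M_\gamma$ and $-\lambda$ in $M_\eta$.

A *cell* has a main good with demand $1024$, a by-product with demand $0$, and two processes. The joint process costs $1$ and produces one unit of each good. The single process costs $1/4$, produces one unit of the main good, and rents $\lambda$ units of the by-product of each of one or two input cells. The cell is *weak* if $\lambda=16$ and *strong* if $\lambda=128$.

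At a $1/2$-approximate center, all complementary products lie in $[1/2,3/2]$. For a given cell, let $p$ and $\pi$ be the prices of its main good and its by-product. Let $\sigma$ be the sum of the by-product prices of its inputs. The losses of its two processes are $1-p-\pi>0$ and $1/4+\lambda\sigma-p>0$. The surplus of the by-product equals the joint intensity, so $1-p-\pi\le3\pi$. There are two cases of interest.

- If $\lambda\sigma\le1/4$, then $p\le1/2$, and therefore $\pi\ge1/8$.
- If $\lambda\sigma\ge2$, the single process loses more than $1$, so its intensity is at most $3/2$. The joint intensity is then at least $1022$, and therefore $\pi\le1/512$.

Give a cell the value $1$ if $\pi\ge1/8$, the value $0$ if $\pi\le1/512$, and $\bot$ otherwise. A weak cell with two inputs is a NOR gate. A cell of either kind with one input negates the values $0$ and $1$.

For PURIFY, feed the input into one weak and one strong cell, and follow each by a weak cell. If the input price is at most $1/64$, the first weak cell has value $1$. Otherwise the strong cell has value $0$. So at least one output is in $\{0,1\}$, and an input in $\{0,1\}$ is copied twice.

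There are $O(k)$ cells. At the factor $\gamma$ they are independent and identical, so $P(\gamma)=O(k)$. At the factor $\eta$, give each single process intensity $1$, and each joint process intensity $1024+128f$, where $f$ is the number of cells that its cell feeds. All surpluses are then at least one, and the total cost is $O(k)$. This proves (A) and $P(\eta)\ge-O(k)$. $\square$

Thus, for fixed $t$, the bound $2^{O(D\log D)}$ of Theorem 11 is optimal up to the logarithm in the exponent, unless Pure-Circuit can be solved in time $2^{o(k)}$.

Next, Ye's estimates imply that a large gap is exceptional when $\Delta$ is small. Let $b=0$ and $c=(m+n)e$. Suppose that $A$ has no zero column, that $B$ has no zero row, and that the largest growth factor $\gamma^*$ has an optimal intensity vector $y^*$ with $(A+B)y^*>0$. Let $L_0$ be the length of $A$ and $B$, and let $\tau$ be a positive integer with $2^{-\tau}<\gamma^*\le2^\tau$. Ye [17] shows that (A) holds for every $\eta<\gamma^*$, and that

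$$K:=P(0)-P(\gamma^*-2^{-\tau})=O\big((m+n)(L_0+\min(m,n)\tau)\big).$$

**Proposition 13.** *In this setting, let $\Delta,\lambda>0$. The factors $\gamma\in(0,\gamma^*-2^{-\tau}-\Delta]$ with $P(\gamma)-P(\gamma+\Delta)\ge\lambda$ form a set of measure at most $K\Delta/\lambda$.*

**Proof.** Put $\bar\gamma=\gamma^*-2^{-\tau}$, and assume $\Delta<\bar\gamma$. Since $P$ is nonincreasing,

$$\int_0^{\bar\gamma-\Delta}\big(P(\gamma)-P(\gamma+\Delta)\big)\,d\gamma=\int_0^\Delta P(\gamma)\,d\gamma-\int_{\bar\gamma-\Delta}^{\bar\gamma}P(\gamma)\,d\gamma\le K\Delta.$$

Markov's inequality completes the proof. $\square$

Taking $\lambda=2$, we see that for all growth factors in this range outside a set of measure $K\Delta/2$, the steady state is unique and attracts every optimal program of finite value. For rational factors it can also be approximated, in the sense of Theorem 11, in polynomial time. An inverse polynomial $\Delta$ already makes the exceptional set small, however poorly conditioned the data are.

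We close with the limits of these results. Theorem 11 bounds the residual, not the distance to an exact center. The logarithmic terms are used on both goods and processes. Positive integer weights on them can be handled by repeating rows and columns, but exact complementarity, as in [4], is not covered. Finally, Theorems 4, 5 and 11 hold for all $b\ge0$, whereas the examples of Propositions 6 and 12 have $b\ne0$ and some processes without inputs. We have not proved those two propositions in the narrower setting of Proposition 13.
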